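# Worst-Case Tails of Multitype Poisson Branching Processes and Application to Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the weighted total progeny of a multitype Poisson Bienaymé-Galton-Watson tree can be when the number of types is arbitrary and the mean weight of generation $n$ is at most $a_n$ from every root. For positive nonincreasing $(a_n)$, we bound the progeny in increasing convex order by an explicit random variable. When $a_{n+1}/a_n$ is bounded below, we construct trees that match this bound up to a scale factor. For positive nonincreasing $(a_n)$, a dimension-free exponential moment exists if and only if $\sum na_n<\infty$, and the same test applies to linear Hawkes processes. For log-concave or log-convex $(a_n)$, we identify exact maximizers of all moments up to any given generation. This gives the optimal threshold in Leblanc's exponential moment bound for $a_n=Kr^n$, $K\ge1$.

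## 1. Introduction

In a multitype Poisson Bienaymé-Galton-Watson (BGW) tree, each individual of type $i$ has a Poisson number of children of type $j$, with mean $H_{ij}$. Give weight $u_j\ge0$ to the individuals of type $j$, and let $S$ be the total weight. These trees are the genealogies of the clusters of linear Hawkes processes (Hawkes and Oakes, 1974). Bounds on $S$ that do not involve the number of types therefore control each component of a large network.

Leblanc (2024, 2025) obtains such bounds under the condition $H\in\mathrm{Ge}(r,K)$, which means that the row sums of $H^n$ are at most $Kr^n$ for $n\ge1$. For $r<1$, he bounds $\mathbb E[e^S]$ whenever
$$|u|_\infty\le t_0(r,K)=\frac{\log\frac{1+r}{2r}}{1+\frac{2K}{1-r}}.$$
The first of these papers notes that its constant might not be optimal. For one type with mean $r$, the exact threshold is $r-1-\log r$; see Bordenave and Torrisi (2007). For a fixed matrix, the domain of the Laplace transform is described by Karim et al. (2025) and Leblanc (2025). Hu and Sun (2026) prove exponential integrability on general type spaces when the spectral radius is less than one, which again forces geometric decay.

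Slower decay has been studied for critical branching random walks. Angel et al. (2021) show that the local time on $\mathbb Z^d$ has a polynomial tail for $d\le3$, a stretched exponential tail for $d=4$, and an exponential tail for $d\ge5$. Their proof uses Gaussian heat kernel estimates. Asselah and Schapira (2022) and Asselah et al. (2023) treat balls and more general functionals on the lattice. Two-point estimates and further references can be found in Lai (2026).

We ask how far Leblanc's bounds can be improved, both in their hypothesis and in their constants. We assume no geometry or symmetry, only that
$$|H^nu|_\infty\le a_n,\qquad n\ge0,\tag{1.1}$$
for a given positive sequence $a$. We prove three main results.

**The worst-case law.** Let $a$ be nonincreasing, and put
$$W=\mathcal E\sum_{k=0}^{\nu}(2k+1)a_k,\tag{1.2}$$
where $\mathcal E$ is standard exponential and $\nu$ is independent with $\mathbb P(\nu\ge n)=1/(n+1)$. Theorem 3.1 shows that $S$ is dominated by $16W$ in increasing convex order. If $a_{n+1}\ge\kappa a_n$ with $\kappa>0$, one sequence of trees satisfying (1.1) dominates $c(\kappa)W$ in the limit. For $a_n=(n+1)^{-p}$, the worst tail is of order $x^{-1/(2-p)}$ if $1<p<2$, is $e^{-\Theta(\sqrt x)}$ if $p=2$, and is $e^{-\Theta(x)}$ if $p>2$.

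**An integral test.** For nonincreasing $a$, condition (1.1) gives a dimension-free exponential moment exactly when $\sum na_n<\infty$. If the series diverges, even the variance of a Hawkes count cannot be bounded uniformly over networks whose mean rates are at most one (Theorem 3.11).

**Exact extremal trees.** When $a$ is log-concave or log-convex, an explicit tree maximizes every moment of the weight up to a given generation (Theorem 4.2). For $K\ge1$, this yields the best possible replacement for $t_0(r,K)$. As $r\to1$, Leblanc's threshold can be doubled, and no more.

Section 2 fixes the setting. Section 3 contains the worst-case law, the integral test and the application to Hawkes processes. Section 4 treats the exact extremal trees. Appendix A recalls three classical tools.

## 2. Settings

### 2.1. Multitype Poisson BGW trees

Let $H$ be a nonnegative matrix and $u$ a nonnegative vector, indexed by a finite set of types. Under $\mathbb P_i$ the root has type $i$. Every individual of type $j$ has $\mathrm{Pois}(H_{jk})$ children of type $k$, and all these numbers are independent.

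Let $Z_n$ be the weight of generation $n$, so that $\mathbb E_iZ_n=(H^nu)_i$. Put $S_n=Z_0+\dots+Z_n$ and $S=\lim S_n$. By the branching property, the vectors $w_n=(\mathbb E_ie^{tS_n}-1)_i$ satisfy
$$w_{-1}=0,\qquad \mathbf 1+w_n=\exp(tu+Hw_{n-1}).\tag{2.1}$$
In particular, they are entire functions of $t$.

### 2.2. Envelopes

**Definition 2.1.** An *envelope* is a sequence $a=(a_n)_{n\ge0}$ of positive numbers. The class $\mathrm{Env}(a)$ consists of all pairs $(H,u)$, with any finite number of types, that satisfy (1.1). The symbol $\sup_a$ denotes the supremum over this class and over the type of the root.

Set $D_n=\sum_{k\le n}(2k+1)a_k$ for $n\le\infty$. If $a$ is nonincreasing, then
$$a_n\le D_n/(n+1)^2.\tag{2.2}$$
For $x\ge0$, the variable (1.2) satisfies
$$F(x):=\mathbb E(W-x)_+=\sum_{n\ge0}\frac{D_n}{(n+1)(n+2)}\,e^{-x/D_n}.\tag{2.3}$$

### 2.3. Notation

Products and functions of vectors are taken entrywise, and $\preceq$ is the entrywise order. For power series in $t$, we write $f\ll g$ if each coefficient of $f$ is at most the corresponding coefficient of $g$. Among series with nonnegative coefficients, this relation is preserved by sums, products and exponentiation. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

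## 3. Worst-case estimates for Poisson BGW trees and application to Hawkes processes

### 3.1. The worst-case law of the total progeny

**Theorem 3.1.** *Let $a$ be a nonincreasing envelope.*

1. *For every nondecreasing convex $\phi:\mathbb R_+\to\mathbb R_+$,*
$$\sup\nolimits_a\mathbb E\phi(S)\le\mathbb E\phi(16W).$$

2. *Suppose also that $a_{n+1}\ge\kappa a_n$ for all $n$, where $\kappa\in(0,1]$. There are $c=c(\kappa)>0$ and a sequence of trees in $\mathrm{Env}(a)$ whose total weights $S^{(J)}$ satisfy, for every such $\phi$,*
$$\lim_{J\to\infty}\mathbb E\phi(S^{(J)})\ge\mathbb E\phi(cW).$$
*In each of these trees, $H$ has spectral radius at most $1/2$ and only one type has nonzero weight.*

3. *Without the extra assumption of point (2), there exists $t>0$ with $\sup_a\mathbb Ee^{tS}<\infty$ if and only if $\sum na_n<\infty$.*

**Remark 3.2.** Point (1) extends to countably many types. Restrict the tree to finite sets of types and use monotone convergence.

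**Remark 3.3.** The dependence on $\kappa$ cannot be removed. For $a_n=\kappa^n$ with $\kappa<1$, the proof of Corollary 4.3 shows that $\sup_a\mathbb Ee^{tS}$ is finite for $t\le\kappa-1-\log\kappa$. On the other hand, $\mathbb Ee^{W}=\infty$.

**Corollary 3.4.** *Let $a_n=(n+1)^{-p}$ with $p>1$, and let $\Pi(x)=\sup_a\mathbb P(S>x)$. As $x\to\infty$,*
$$\Pi(x)\asymp x^{-1/(2-p)}\ \ (p<2),\qquad -\log\Pi(x)\asymp\sqrt x\ \ (p=2),\qquad -\log\Pi(x)\asymp x\ \ (p>2).$$

*Proof.* In the three cases, $D_n$ has order $(n+1)^{2-p}$, $\log(n+2)$ and $1$. Formula (2.3) then gives, respectively,
$$F(x)\asymp x^{-(p-1)/(2-p)},\qquad -\log F(x)\asymp\sqrt x,\qquad -\log F(x)\asymp x.$$
For the middle estimate, use $\frac12\log(n+2)+x/D_n\ge c'\sqrt x$ in one direction, and a single term with $\log n\asymp\sqrt x$ in the other.

Point (1) gives $x\Pi(2x)\le16F(x/16)$. For $C\ge1$ we have $(S-x)_+\le Cx\mathbf 1_{S>x}+(S-Cx)_+$. Points (1) and (2), with $\kappa=2^{-p}$, therefore give
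$$Cx\,\Pi(x)\ge cF(x/c)-16F(Cx/16).$$
If $C$ is a large constant, the right side is at least $\frac c2F(x/c)$ for all large $x$. ∎

**Remark 3.5.** These upper bounds apply to the local time at a state $o$ of any critical Poisson branching Markov chain on a countable space whose transition probabilities satisfy $\sup_iP^n(i,o)=O(n^{-p})$, $p>1$. Taking $p=d/2$ recovers the upper bounds in Theorem 1.1 of Angel et al. (2021) for $d\ge3$ and Poisson offspring.

### 3.2. Proof of Theorem 3.1: the upper bound

We first show that $S_n$ has an exponential moment at scale $D_n$. Asselah and Schapira (2022) use a spatial truncation for a similar purpose on $\mathbb Z^4$.

**Lemma 3.6.** *Assume (1.1) for a nonnegative sequence $a$, not necessarily monotone. If $n\le\infty$ and $0\le t\le1/(3D_n)$, then*
$$\mathbb E_ie^{tS_n}-1\le2t\,\mathbb E_iS_n\qquad\text{for every } i.$$

*Proof.* By monotone convergence we may take $n$ finite. Put $m_k=H^ku$ and $A_k=a_k+\dots+a_n$, so that $\sum_{k\le n}A_k\le D_n$. For $0\le k\le n+1$ define
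$$c_k=t\exp\Big(2t\sum_{j<k}A_j\Big)\le te^{2/3}\le2t.$$
We show by induction that $w_l\preceq\sum_{k\le l}c_{k+1}m_k$ for $-1\le l\le n$. The bound for $l-1$ gives $tu+Hw_{l-1}\preceq\sum_{k\le l}c_km_k$. For nonnegative numbers $y_k$, telescoping gives
$$e^{y_0+\dots+y_l}-1\le\sum_{k\le l}y_ke^{y_k+\dots+y_l}.$$
Hence, by (2.1),
$$w_l\preceq\sum_{k\le l}c_ke^{2tA_k}m_k=\sum_{k\le l}c_{k+1}m_k.\qquad∎$$

The next estimate allows a different exponential parameter for each generation.

**Proposition 3.7.** *Let $a$ be nonincreasing and $(H,u)\in\mathrm{Env}(a)$. Then*
$$b_n:=\max_i\mathbb E_i\big[Z_ne^{S_n/(16D_n)}\big]\le\frac{4D_n}{(n+1)^2},\qquad n\ge0.$$

*Proof.* All $b_n$ are finite by (2.1). Fix $n$ and put $t=1/(16D_n)$. For $l\le n$ let $\delta_l=(\mathbb E_i[Z_le^{tS_l}])_i$. Set $\eta_0=u$ and $\eta_l=H\delta_{l-1}$ for $l\ge1$.

Under $\mathbb P_i$, the subtrees of the children of the root form a Poisson process with intensity $\sum_jH_{ij}\mathbb P_j$. The Mecke formula (A.1) gives $\delta_l=(\mathbf 1+w_l)\eta_l$ for $l\ge1$, and this identity is immediate for $l=0$. Since $D_l\le D_n$, we have $\eta_l\preceq\delta_l\preceq b_l\mathbf 1$. Thus $\delta_l\preceq\eta_l+b_lw_l$, and iteration yields
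$$\delta_n\preceq H^nu+\sum_{l\le n}b_lH^{n-l}w_l.$$
By Lemma 3.6, $H^{n-l}w_l\preceq2t\sum_{k=n-l}^nH^ku$. Therefore
$$b_n\le a_n+\frac1{8D_n}\sum_{(k,l)\in\Delta_n}a_kb_l,\qquad \Delta_n=\{(k,l):\max(k,l)\le n\le k+l\}.\tag{3.1}$$

We first prove by induction that $B_n:=\sum_{l\le n}(l+1)b_l\le2D_n$. A pair $(k,l)$ belongs to $\Delta_p$ for $\min(k,l)+1$ values of $p$. Each of these values satisfies $p+1\le2(\max(k,l)+1)$ and $D_p\ge D_{\max(k,l)}$. Multiplying (3.1) at index $p$ by $p+1$ and summing over $p\le n$ gives
$$B_n\le D_n+\frac14\sum_{k,l\le n}\frac{(k+1)a_k\,(l+1)b_l}{D_{\max(k,l)}}.$$
The terms with $k\le l$ sum to at most $B_n$. Those with $l<k$ sum to $\sum_{1\le k\le n}(k+1)a_kB_{k-1}/D_k$, which is at most $2D_n$ by induction. So $B_n\le\frac32D_n+\frac14B_n$, as required.

Now put $\beta_n=\max_{l\le n}(l+1)^2b_l/D_l$. Every pair in $\Delta_n$ has $k\ge n/2$ or $l\ge n/2$.

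- If $k\ge n/2$, then $a_k\le4D_n/(n+1)^2$ by (2.2). Each $l$ occurs in at most $l+1$ such pairs.
- If $l\ge n/2$, then $b_l\le4\beta_nD_n/(n+1)^2$. Each $k$ occurs in at most $k+1$ such pairs.

It follows from (3.1) that
$$\frac{(n+1)^2b_n}{D_n}\le1+\frac{4B_n+4\beta_nD_n}{8D_n}\le2+\frac{\beta_n}2.$$
Since $(\beta_n)$ is nondecreasing, this gives $\beta_n\le2+\beta_n/2$, that is, $\beta_n\le4$. ∎

For $x\ge0$ we have $(S-x)_+\le\sum_nZ_n\mathbf 1_{S_n>x}$. Proposition 3.7 and (2.3) give
$$\mathbb E_i(S-x)_+\le\sum_{n\ge0}\frac{4D_n}{(n+1)^2}e^{-x/(16D_n)}\le16F(x/16)=\mathbb E(16W-x)_+.$$
Point (1) follows from (A.3). Lemma 3.6 with $n=\infty$ proves the sufficiency in point (3).

### 3.3. Proof of Theorem 3.1: the lower bounds

Throughout this subsection, $\kappa a_n\le a_{n+1}\le a_n$ with $\kappa\in[0,1]$, and $\theta=\kappa/2$. The value $\kappa=0$ is allowed and imposes no restriction.

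We want lines of descent that spend a long time in types with large mean progeny, since this creates fluctuations. To respect the envelope, their weight must be spread over many generations. We spread it by choosing the binary digits of its arrival time one after another.

For $j\ge0$, let *level $j$* consist of the states $(j,s)$ with $1\le s\le2^j$. Write $o_j=(j,1)$, and add a terminal state $o_{-1}=\partial$. Let $Q$ be the Markov kernel that moves $(j,s)$ to $(j,s+1)$, with two exceptions:

- $(j,2^j)$ moves to $o_{j-1}$;
- for $j\ge1$, $(j,2^{j-1})$ moves to $(j,2^{j-1}+1)$ or to $o_{j-1}$, with probability $1/2$ each.

Let $R$ be the number of steps needed to reach $\partial$. Crossing level $l\ge1$ takes $2^{l-1}$ or $2^l$ steps, independently for different $l$, and level $0$ takes one step. From $o_j$, therefore, $R$ is uniform on $I_j=\{2^j,\dots,2^{j+1}-1\}$. From any state of level $j$ the chain passes through $o_{j-1}$, so $R<2^{j+1}$ and each value of $R$ has probability at most $2^{1-j}$.

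For the lazy kernel $P=\theta\,\mathrm{Id}+(1-\theta)Q$, the hitting time of $\partial$ is distributed as $\sigma_R$. Here $\sigma_k=G_1+\dots+G_k$, and the $G_l$ are independent of each other and of $R$, with $\mathbb P(G_l=s)=(1-\theta)\theta^{s-1}$ for $s\ge1$.

**Definition 3.8.** Put $\alpha_j=a_{2^{j+2}}$ and $v_j=2^{j-2}\alpha_j$. Let $v(i)=v_j$ on level $j$, and $v(\partial)=a_0$. The $J$-th model has as types the levels $0,\dots,J$, the state $\partial$, and a root type $*$. For $i$ in one of the levels and $i'\ne*$, set
$$H_{ii'}=\frac{v(i)P(i,i')}{v(i')}.$$
Set also $H_{*,o_j}=1$ for $0\le j\le J$. All other entries vanish. The type $\partial$ has weight $a_0$, and all other types have weight zero.

The matrix is triangular in a suitable order, and its spectral radius is $\theta$. For $i$ in one of the levels, and the chain started at $i$,
$$(H^nu)_i=v(i)\,\mathbb P(\sigma_R=n),\qquad\text{so}\qquad\mathbb E_iS=v(i).\tag{3.2}$$
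Define
$$z_j=\sum_{l\le j}2^{l-1}v_l=\frac18\sum_{l\le j}4^l\alpha_l,\qquad d_j=a_0+32z_j.$$
Since $\sum_{k\in I_{l+2}}(2k+1)=48\cdot4^l$, we have
$$D_n\le16a_0+48\sum_{l\le j}4^l\alpha_l\le16d_j\qquad\text{for }n<2^{j+3}.\tag{3.3}$$

**Lemma 3.9.** *Each model belongs to $\mathrm{Env}(a)$. Moreover, $\mathbb E_{o_j}S^k\le2\,k!\,v_j(3d_j)^{k-1}$ for $k\ge1$.*

*Proof.* Let $f(k)=\alpha_j$ for $k\in I_j$. Then $f$ is nonincreasing and $f(k)\le a_{2k+1}$. Put
$$\tilde a^J_n=\frac12\sum_{1\le k<2^{J+1}}f(k)\,\mathbb P(\sigma_k=n).$$
By (3.2) and the properties of $R$, we have $(H^nu)_i\le\tilde a_n^J$ on the levels $0,\dots,J$, and $(H^{n+1}u)_*=\tilde a_n^J/2$. It thus suffices to show that $\tilde a^J_n\le a_{n+1}$.

If $2k\ge n$, then $f(k)\le a_{n+1}$. As $\sum_k\mathbb P(\sigma_k=n)\le1$, these terms contribute at most $a_{n+1}/2$.

The terms with $2k<n$ vanish if $\kappa=0$. If $\kappa>0$, they satisfy $f(k)\le\kappa^{2k-n}a_{n+1}$. The measure $s\mapsto\kappa^{2-s}\mathbb P(G_1=s)$ has mass $2\kappa-\kappa^2\le1$. Hence $\sum_k\kappa^{2k-n}\mathbb P(\sigma_k=n)$ is the probability that a possibly defective renewal process visits $n$, and is at most one. These terms also contribute at most $a_{n+1}/2$.

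For the second claim, keep only $\partial$ and the levels up to $j$. Then (1.1) holds with the sequence $(a_0,\tilde a^j_1,\tilde a^j_2,\dots)$. Since $\mathbb E\sigma_k\le2k$,
$$a_0+\sum_{n\ge1}(2n+1)\tilde a_n^j\le a_0+\frac12\sum_{l\le j}2^l\alpha_l\,2^{l+3}=d_j.$$
Lemma 3.6 gives $\mathbb E_ie^{S/(3d_j)}-1\le2v(i)/(3d_j)$ for all the remaining types. Take $i=o_j$ and expand the exponential. ∎

The next lemma is a coefficientwise discrete counterpart of known lower bounds for superlinear integral equations; see Grigor'yan and Verbitsky (2017).

**Lemma 3.10.** *If $\kappa>0$, then $\mathbb E_{o_j}S^k\ge k!\,v_j(\theta z_j)^{k-1}$ for $k\ge1$. If $\kappa=0$, then $\mathbb E_{o_j}S^2\ge v_jz_j$.*

*Proof.* Let $y_i=(\mathbb E_ie^{tS}-1)/v(i)$, a convergent power series near $0$ with leading term $t$. Put $\bar y_i=\sum_{i'}Q(i,i')y_{i'}$. For $i$ in one of the levels, the limit of (2.1) reads
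$$1+v(i)y_i=\exp\big(v(i)[\theta y_i+(1-\theta)\bar y_i]\big).\tag{3.4}$$
Define $z(\partial)=0$ and $z(i)=v(i)+\min\{z(i'):Q(i,i')>0\}$. Every path from $o_j$ visits at least $2^{l-1}$ states of each level $l\le j$. Hence $z(o_j)\ge z_j$.

Suppose $\kappa>0$. In (3.4), keep the linear term and the cross term of the square. After subtracting $\theta y_i$ and dividing by $1-\theta$, we get $y_i\gg\bar y_i+\theta v(i)\bar y_iy_i$. Iteration gives
$$y_i\gg\sum_{k\ge0}(\theta v(i))^k\,\bar y_i^{\,k+1}.$$
The graph of $Q$ is acyclic and $y_\partial\gg t$. Induction along this graph gives $y_i\gg t/(1-\theta z(i)t)$, which proves the first claim.

If $\kappa=0$, (3.4) shows that the coefficient of $t^2$ in $y_i$ exceeds that in $\bar y_i$ by $v(i)/2$. By the same induction it is at least $z(i)/2$. ∎

*Proof of point (2).* As in Angel et al. (2021), we pass from moments to tails with the Paley-Zygmund inequality. Since $z_j\ge a_4/8\ge\kappa^4a_0/8$, we have $\theta z_j\ge\gamma d_j$ with $\gamma=\kappa^5/80$. Let $\hat S$ have the size-biased law of $S$ under $\mathbb P_{o_j}$. Lemmas 3.9 and 3.10 give
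$$(k+1)!\,(\gamma d_j)^k\le\mathbb E\hat S^k\le2(k+1)!\,(3d_j)^k.$$
Apply (A.2) to $\hat S^k$, using $(k+1)!/2\ge(k/e)^k$ and $(2k+1)!\le4^k((k+1)!)^2$. This yields
$$\mathbb P(\hat S\ge\gamma d_jk/e)\ge\tfrac18(\gamma/6)^{2k},\qquad k\ge1.$$
Choose $k=\lfloor2ex/(\gamma d_j)\rfloor+1$. For some $c_1=c_1(\kappa)>0$ and all $x\ge0$,
$$\mathbb E_{o_j}(S-x)_+\ge\frac{v_j}2\,\mathbb P(\hat S\ge2x)\ge c_1v_je^{-x/(c_1d_j)}.$$

Let $S^{(J)}$ be the total weight in the $J$-th model with root $*$. These variables increase stochastically with $J$. The function $s\mapsto(s-x)_+$ is superadditive on $\mathbb R_+$, and the root has on average one child of each type $o_j$. Hence
$$\lim_J\mathbb E(S^{(J)}-x)_+\ge c_1\sum_{j\ge0}v_je^{-x/(c_1d_j)}.\tag{3.5}$$

It remains to compare this sum with $F$. The function $\psi(d)=de^{-x/d}$, with $\psi(0)=0$, satisfies $0\le\psi'(d)\le2e^{-x/(2d)}$. With $D_{-1}=0$,
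$$F(x)=\mathbb E\psi(D_\nu)=\sum_{n\ge0}\frac{\psi(D_n)-\psi(D_{n-1})}{n+1}\le4\sum_{n\ge0}a_ne^{-x/(2D_n)}.$$
We have $\sum_{n\in I_{j+2}}a_n\le16v_j$ and $\sum_{n<4}a_n\le16\kappa^{-4}v_0$. By (3.3),
$$F(x)\le128\kappa^{-4}\sum_{j\ge0}v_je^{-x/(32d_j)}.$$
For $c=c_1\kappa^4/128$, the quantity $\mathbb E(cW-x)_+=cF(x/c)$ is thus at most the right side of (3.5). Formula (A.3) and monotone convergence finish the proof. ∎

*Proof of the necessity in point (3).* Let $\sum na_n=\infty$, and use the models with $\kappa=0$. By (3.3), $z_j\to\infty$. Suppose that $\Lambda=\sup_a\log\mathbb Ee^{tS}$ is finite for some $t>0$. The trees have bounded height, so (3.4) holds at this $t$. It gives $v(i)\bar y_i\le\Lambda$ and $y_i\ge\bar y_i(1+v(i)\bar y_i/2)$. Hence
$$\frac1{y_i}\le\frac1{\bar y_i}-\frac{v(i)}{2+\Lambda}\le\max_{i':Q(i,i')>0}\frac1{y_{i'}}-\frac{v(i)}{2+\Lambda}.$$
By induction, $0<1/y_{o_j}\le1/t-z_j/(2+\Lambda)$ for every $j$. This is a contradiction, and Theorem 3.1 is proved. ∎

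### 3.4. Application to Hawkes processes

Let $(N^m)$ be a stationary linear Hawkes process with finitely many types. The intensity of $N^m$ at time $s$ is
$$\mu_m+\sum_i\int_{-\infty}^{s-}h_{im}(s-s')\,dN^i_{s'},$$
where $\mu_m\ge0$, $h_{im}\ge0$, and $H=(\|h_{ij}\|_{L^1})$ has spectral radius less than one. The mean rates are given by $\lambda^\intercal=\mu^\intercal(\mathrm{Id}-H)^{-1}$. The process is a union of independent clusters whose roots arrive as Poisson processes with rates $\mu_i$. Their genealogies are Poisson BGW trees with mean matrix $H$ (Hawkes and Oakes, 1974).

The dimension-free corollary of Leblanc (2025, Section 3.3) assumes that both the row sums and the column sums of $H^n$ decay geometrically. It is enough to control the entries of one column, at the following optimal rate.

**Theorem 3.11.** *Let $a$ be a nonincreasing envelope with $a_0=1$.*

1. *Suppose that $\sum na_n<\infty$ and that $(H^n)_{im}\le a_n$ for a given type $m$ and all $i,n$. Then, for $T>0$ and $0\le t\le1/(3D_\infty)$,*
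$$\log\mathbb Ee^{tN^m([0,T))}\le2tT\lambda_m.$$

2. *Suppose that $\sum na_n=\infty$. Then $\operatorname{Var}N^m([0,1))$ is unbounded over the Hawkes processes with $(H^n)_{ij}\le a_n$ and $\lambda_i\le1$ for all $i,j,n$. This remains true when the interaction functions are supported in $[0,1]$.*

### 3.5. Proof of Theorem 3.11

Let $u$ be the indicator of the type $m$. The Hawkes estimate of Leblanc (2025, Section 3.3) states that
$$\log\mathbb Ee^{tN^m([0,T))}\le T\sum_i\mu_i(\mathbb E_ie^{tS}-1).$$
Since $\sum_i\mu_i\mathbb E_iS=\lambda_m$, point (1) follows from Lemma 3.6.

For point (2), take the $j$-th model with $\kappa=0$ and delete the type $*$. Let roots arrive only at the type $o_j$, with rate $1/v_j$, so that $\lambda_\partial=1$. Choose $h_{ii'}=H_{ii'}\varepsilon^{-1}\mathbf 1_{(0,\varepsilon)}$ with $\varepsilon=2^{-j-2}$. Every cluster has height less than $2^{j+1}$, so it lasts less than $1/2$. The clusters born in $[0,1/2)$ thus lie in $[0,1)$, and they are independent of the others. By Lemma 3.10 and (3.3),
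$$\operatorname{Var}N^\partial([0,1))\ge\frac{\mathbb E_{o_j}S^2}{2v_j}\ge\frac{z_j}2\longrightarrow\infty.$$

By Lemma 3.9, the column $\partial$ of $H^n$ is bounded by $a_n$. Split every other type into $L$ types by giving its points independent uniform labels in $\{1,\dots,L\}$. The result is a Hawkes process with the same $N^\partial$ and the same bound on that column. The other mean rates are divided by $L$, as are the other entries of $H^n$ for $n\ge1$. Since $H$ is nilpotent, all the constraints hold for large $L$. ∎

## 4. Exact extremal Poisson BGW trees

### 4.1. Main result on extremal trees

In this section the envelope need not be monotone. Put $q_n=a_{n+1}/a_n$ for $n\ge0$. The envelope is *log-concave* if these ratios are nonincreasing, and *log-convex* if they are nondecreasing.

**Definition 4.1.** Let $J\ge0$. Define $(H^*,u^*)$ on the types $\{0,\dots,J\}$ as follows. In both cases $H^*_{i,i-1}=q_{i-1}$ for $i\ge1$, and unspecified entries vanish.

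- If $a$ is log-concave, set $H^*_{ij}=q_j-q_{j+1}$ for $j\le i-2$. Every type has weight $a_0$, and the root has type $J$.
- If $a$ is log-convex, set $H^*_{ij}=q_j-q_{j-1}$ for $j\ge i$, where $q_{-1}=0$. The type $0$ has weight $a_0$, the other types have weight zero, and the root has type $0$.

Write $\mathbb E^*_J$ for the expectation under this tree.

**Theorem 4.2.** *Let $a$ be a log-concave or log-convex envelope. Then $(H^*,u^*)\in\mathrm{Env}(a)$, and for all integers $J\ge0$ and $k\ge1$,*
$$\sup\nolimits_a\mathbb E[S_J^k]=\mathbb E_J^*[S_J^k].$$
*Consequently, $\sup_a\mathbb Ee^{tS}=\lim_J\mathbb E^*_Je^{tS_J}$ for $t\ge0$. In the log-concave case, the logarithm of this supremum is $\lim Y_n$, where*
$$Y_{-1}=0,\qquad Y_0=ta_0,\qquad Y_{n+1}=Y_n+q_n\big(e^{Y_n}-e^{Y_{n-1}}\big).\tag{4.1}$$

**Corollary 4.3.** *Let $0<r<1$ and $K\ge1$, and let $t_*(r,K)$ be the positive solution of*
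$$t+(K-1)r(e^t-1)=r-1-\log r.$$
*For $t\ge0$, the moments $\mathbb E_ie^S$ are finite for all $H\in\mathrm{Ge}(r,K)$, all $|u|_\infty\le t$ and all $i$ if and only if $t\le t_*(r,K)$. In that case, the largest value of $\log\mathbb E_ie^S$ is the smallest nonnegative solution of*
$$y=t+(K-1)r(e^t-1)+r(e^y-1).\tag{4.2}$$
*For every $t$, the worst case is attained by*
$$H=\begin{pmatrix}r&(K-1)r\\0&0\end{pmatrix},\qquad u=t\mathbf 1.$$

**Remark 4.4.** As $r\to1$ with $K$ fixed, $t_*(r,K)\sim(1-r)^2/(2K)$, whereas $t_0(r,K)\sim(1-r)^2/(4K)$.

**Remark 4.5.** If $a$ is log-convex and nonincreasing, the rows of $H^*$ sum to $q_J\le1$. Requiring $H$ to be substochastic therefore does not improve any of these moment bounds. This matrix is a concrete form of the classical fact that such sequences, divided by $a_0$, are renewal sequences (Kaluza, 1928).

### 4.2. Proofs of Theorem 4.2 and Corollary 4.3

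*Proof of Theorem 4.2.* In the log-concave case, $\sum_{j\ge k}H^*_{ij}=q_k\mathbf 1_{k<i}$. By induction,
$$((H^*)^ku^*)_i=a_k\mathbf 1_{k\le i},\qquad k\ge0.\tag{4.3}$$
In the log-convex case, $\sum_{j\le k}H^*_{ij}=q_k\mathbf 1_{i\le k+1}$ for $k\le J$. Hence
$$((H^*)^ku^*)_i=a_k\mathbf 1_{k\ge i},\qquad k\le J.\tag{4.4}$$
For $k\ge J$ the row sums satisfy $q_J\le q_k$, so (1.1) continues to hold. Thus $(H^*,u^*)\in\mathrm{Env}(a)$ in both cases.

Let $\lhd$ be the usual strict order in the log-concave case, and the reverse order in the log-convex case. Given power series $c_0,\dots,c_n$ with nonnegative coefficients and no constant term, define
$$\Gamma_k(c)=\frac{e^{c_ka_k}-1}{a_k}\exp\Big(\sum_{l\le n,\ l\lhd k}c_la_l\Big),\qquad 0\le k\le n.$$
Up to normalization, these are the marginal contributions used by Shapley (1971) for convex games.

If $0\le m_k\le a_k$ for all $k$, then $e^{c_km_k}-1\ll(m_k/a_k)(e^{c_ka_k}-1)$. Telescoping in the order $\lhd$ gives
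$$\exp\Big(\sum_{k\le n}c_km_k\Big)-1=\sum_{k\le n}(e^{c_km_k}-1)\exp\Big(\sum_{l\le n,\ l\lhd k}c_lm_l\Big)\ll\sum_{k\le n}\Gamma_k(c)\,m_k.\tag{4.5}$$
Equality holds if $m_k=a_k$ on an initial segment for $\lhd$ and $m_k=0$ elsewhere.

Starting from the empty vector $g^{(-1)}$, define
$$g^{(n)}=\Gamma\big(t,g^{(n-1)}_0,\dots,g^{(n-1)}_{n-1}\big).$$
These series do not depend on $(H,u)$. For $(H,u)\in\mathrm{Env}(a)$, apply (4.5) with $m_k=(H^ku)_i$. Induction using (2.1) gives
$$(w_n)_i\ll\sum_{k\le n}g_k^{(n)}(H^ku)_i\ll\sum_{k\le n}g^{(n)}_ka_k.\tag{4.6}$$
For $(H^*,u^*)$ and $n\le J$, formulas (4.3) and (4.4) put every type in the equality case of (4.5). The first relation in (4.6) is then an equality at every type, and the second is an equality at the root. Comparing coefficients for $n=J$ proves the statement on moments. The statement on $e^{tS}$ follows by monotone convergence.

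Finally, in the log-concave tree a root of type $i$ has no descendants beyond generation $i$. The quantity $Y_i=\log\mathbb E_ie^{tS}$ does not depend on $J\ge i$. Summation by parts in (2.1) gives
$$Y_i=ta_0+\sum_{j<i}q_j\big(e^{Y_j}-e^{Y_{j-1}}\big),$$
which is (4.1). ∎

*Proof of Corollary 4.3.* Let $a_0=1$ and $a_n=Kr^n$ for $n\ge1$. Then $q_0=Kr$ and $q_n=r$ for $n\ge1$, so $a$ is log-concave. Moreover, $(H,\mathbf 1)\in\mathrm{Env}(a)$ for every $H\in\mathrm{Ge}(r,K)$. Recursion (4.1) becomes
$$Y_0=t,\qquad Y_{n+1}=t+(K-1)r(e^t-1)+r(e^{Y_n}-1).$$
The displayed two-type matrix satisfies $H^n=r^{n-1}H$, so it belongs to $\mathrm{Ge}(r,K)$. By (2.1), its first type obeys the same recursion, and it therefore attains the supremum.

The sequence $(Y_n)$ increases to the smallest nonnegative solution of (4.2) if one exists, and to infinity otherwise. A solution exists exactly when
$$t+(K-1)r(e^t-1)\le\max_{y\ge0}\big(y-r(e^y-1)\big)=r-1-\log r.\qquad∎$$

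## Appendix A. Classical tools

**Mecke formula** (Last and Penrose, 2017, Theorem 4.1). If $\Xi$ is a Poisson process with finite intensity $\pi$ and $f\ge0$ is measurable, then
$$\mathbb E\int f(\xi,\Xi)\,\Xi(d\xi)=\int\mathbb Ef(\xi,\Xi+\delta_\xi)\,\pi(d\xi).\tag{A.1}$$

**Paley-Zygmund inequality.** If $X\ge0$ and $0<\mathbb EX^2<\infty$, then
$$\mathbb P\big(X\ge\tfrac12\mathbb EX\big)\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}.\tag{A.2}$$

**Convex functions.** For every nondecreasing convex $\phi:\mathbb R_+\to\mathbb R_+$, there is a nonnegative measure $\pi_\phi$ on $[0,\infty)$ such that
$$\phi(s)=\phi(0)+\int(s-x)_+\,\pi_\phi(dx).\tag{A.3}$$
We use this formula to define $\phi(\infty)$.
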